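# Policy Gradient Can Take Exponential Time in Rapidly Mixing Average Reward Markov Decision Processes, for All Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

The known convergence bound for projected policy gradient in average reward Markov decision processes (MDPs) contains a distribution mismatch coefficient $C_{PL}$, and it was left open whether this coefficient is necessary. We prove that it is, and that no choice of step sizes removes it. We construct ergodic MDPs with $O(n)$ states, two actions and constant mixing time on which projected policy gradient, started from a specified policy, remains suboptimal by a constant for $2^n$ iterations. The same instance works for every step size sequence, including exact line search. The lower bound is $C_{PL}^{1-\alpha}$ for any fixed $\alpha>0$. Since $O(C_{PL}\log(1/\epsilon))$ long steps always suffice, the optimal exponent of $C_{PL}$ is exactly one. In contrast, long steps do remove the coefficient in discounted MDPs. The exponential lower bound also holds when the state weights $d^\pi(s)$ in the gradient are replaced by $d^\pi(s)^\beta$ for any $\beta\in(0,1]$, whereas for $\beta=0$ the number of iterations needed does not grow with $n$.

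## 1 Introduction

The long-run average reward is the natural objective for systems that operate indefinitely, such as queues, inventories and communication networks. The simplest gradient method for this objective is projected policy gradient. Kumar et al. (2024) proved that on ergodic tabular MDPs it satisfies

$$\rho^*-\rho^{\pi_k}=O\left(\frac{|\mathcal S|\,L_2^\Pi\,C_{PL}^2}{k}\right),\qquad C_{PL}=\max_{\pi,s}\frac{d^{\pi^*}(s)}{d^\pi(s)}. \tag{1}$$

Here $d^\pi$ is the stationary distribution of the policy $\pi$. The smoothness constant $L_2^\Pi$ is controlled by the mixing time and the number of actions. The coefficient $C_{PL}$ is not, and it can be exponentially large in a small MDP that mixes rapidly. Kumar et al. leave open whether such a constant has to appear.

With short steps, some dependence on $C_{PL}$ is expected, because a rarely visited state has a small gradient. The harder question is whether better step sizes can compensate, and two facts suggest that they might. In discounted MDPs, long steps give a rate that depends only on the effective horizon. In average reward MDPs, the mixing time plays the role of that horizon for natural policy gradient and for relaxed value iteration. We show that it does not play this role for projected policy gradient, however the steps are chosen.

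### 1.1 Related Work

For discounted MDPs, Agarwal et al. (2021) and Xiao (2022) prove rates for projected policy gradient that contain a mismatch coefficient. Bhandari and Russo (2021) and Liu et al. (2025) show that line search or long steps inherit the linear convergence of policy iteration. For average reward MDPs, Even-Dar et al. (2009) give a mismatch-free bound for natural policy gradient. Lee and Ryu (2026) and Arda and Eryilmaz (2026) give mismatch-dependent linear rates for policy mirror descent. Zurek and Chen (2026) show that relaxed value iteration converges linearly at a rate set by the mixing time.

The closest lower bounds that allow arbitrary step sizes are the following two.

- Johnson et al. (2023) show that the discounted rate $\gamma^k$ cannot be improved during the first $|\mathcal S|/2$ iterations.
- Arda and Eryilmaz (2026) adapt that example to obtain the relative rate $(1-1/C)^k$ for average reward mirror descent with mismatch $C$. Their result also covers the natural gradient. By Proposition 1(b) below, it therefore cannot give a constant gap over a long run when the mixing time and the number of actions are bounded.

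Li et al. (2023) prove a lower bound for softmax policy gradient with bounded steps, which becomes superpolynomial as the horizon grows.

Exponential lower bounds for policy iteration are due to Friedmann (2009), Fearnley (2010) and Zhong and Ye (2026). They follow a single trajectory of deterministic policies and place no bound on the mixing time. We borrow from this literature the use of binary counters and slowly improving chains. From Fearnley and Savani (2015) we borrow the idea of running a clocked circuit inside an MDP. To our knowledge, the travelling barrier below and its analysis for all step sizes are new.

### 1.2 Contributions

- **Exponential Lower Bound for All Step Sizes:** Projected policy gradient can need $2^{\Omega(|\mathcal S|)}$ iterations to reach constant accuracy, with two actions and bounded mixing time.
- **Sharp Dependence on the Mismatch Coefficient:** With the best step sizes, the exponent of $C_{PL}$ in the iteration complexity is exactly one.
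- **Extension to Preconditioned Updates:** Cancelling the state weights only in part still leaves an exponential lower bound.

## 2 Preliminaries

### 2.1 Average Reward MDP Formulation

An MDP has finite state and action spaces $\mathcal S$ and $\mathcal A$, a transition kernel $\mathbb P$ and a reward function $r$. Let $\Pi$ be the set of randomized stationary policies.

**Assumption 1.** For every $\pi\in\Pi$, the chain $\mathbb P^\pi$ is irreducible and aperiodic.

The mixing time $t_{\rm mix}$ is the least $t$ such that $\|(\mathbb P^\pi)^t(s,\cdot)-d^\pi\|_{TV}\le1/4$ for all $s$ and all $\pi\in\Pi$. The average reward $\rho^\pi$ and the relative value functions satisfy

$$Q^\pi(s,a)=r(s,a)-\rho^\pi+\sum_{s'}\mathbb P(s'|s,a)v^\pi(s'),\qquad v^\pi(s)=\sum_a\pi(a|s)Q^\pi(s,a).$$

For bounded rewards, the span of $v^\pi$ is $O(t_{\rm mix})$. We write $\pi^*$ for an optimal policy and $\rho^*$ for its average reward. We study the update

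$$\pi_{k+1}(\cdot|s)=\mathbf{Proj}_{\Delta\mathcal A}\left[\pi_k(\cdot|s)+\eta_k\,d^{\pi_k}(s)^\beta\,Q^{\pi_k}(s,\cdot)\right], \tag{2}$$

where the projection is Euclidean. By the policy gradient theorem, **$\beta=1$ is projected policy gradient**. The case $\beta=0$ is projected $Q$-ascent, the Euclidean counterpart of natural policy gradient.

### 2.2 Relationship to Discounted Reward MDPs

A discounted MDP is equivalent to an average reward MDP that restarts from a fixed distribution with probability $1-\gamma$ at each step. If that distribution has full support, long steps in (2) converge at rate $\gamma$, whatever the mismatch (Liu et al., 2025). Restarts make all policies forget the past through one common distribution. Bounded mixing time only makes each policy forget the past separately, and our construction exploits the difference.

## 3 Main Results

**Theorem 1.** *Fix $\beta\in(0,1]$ and $\alpha>0$. There are constants $c,\tau>0$ such that, for every sufficiently large $n$, some MDP with rewards in $[0,1]$ and strictly positive transition probabilities satisfies*

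$$|\mathcal A|=2,\qquad|\mathcal S|\le\tau n,\qquad t_{\rm mix}\le\tau,\qquad C_{PL}^{\,\beta}\le2^{(1+\alpha)n},$$

*and has a deterministic policy $\pi_0$ with the following property. For every sequence of step sizes $\eta_k\ge0$, the iterates of (2) satisfy*

$$\rho^*-\rho^{\pi_k}\ge c\qquad\text{for all }k\le2^n .$$

The step sizes may be adaptive, random, or chosen with full knowledge of the MDP. Hence no step size rule for projected policy gradient admits an iteration bound of the form

$$F(t_{\rm mix},|\mathcal A|,\epsilon)\cdot e^{o(|\mathcal S|)}\cdot C_{PL}^{1-\alpha}$$

that, like (1), holds from every initial policy. The theorem makes no claim about a uniform initial policy or about methods with momentum.

### 3.1 Key Ideas and Proof Outline

The agent moves on a circular track and is paid for net distance travelled. At each cell it can *step* forward or *jump* far back. Always stepping earns a constant reward per step. If a stretch of cells jumps, it forms a barrier, and the agent earns almost nothing.

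The cell at the far end of the barrier gains a lot by stepping, so the barrier erodes from that end. This cell is rarely visited. At the near end, which is visited often, jumping slightly earlier is a tie. A tiny bonus breaks the tie in favour of extending the barrier, and the resulting gradient is larger than the one at the far end. Any steps that erode the barrier therefore also rebuild it, and it travels around the track.

The average reward never decreases under (2), so the bonus has to keep growing. A binary counter supplies it. The counter is stored in rarely visited chains of states, and the passing barrier acts as its clock.

#### 3.1.1 The hard instance

Fix an integer $B\ge6+3/\beta$ and put $L=8B+9$. Define

$$M=2^{n/(B-3)},\quad\delta=\frac{2^{-n}}M=M^{2-B},\quad\zeta=\delta M^4,\quad\mu=\frac1{8Ln},\quad\ell_r=(\delta M^{-r})^{1/\beta}\ \ (r=1,\dots,4).$$

Asymptotic notation refers to $n\to\infty$, and $\tilde O$ also hides powers of $n$. The choice of $B$ gives $\zeta\le M^{-3}$ and $\zeta\ell_1\le\ell_4$. Each state carries an index $i\in\mathbb Z$. Indices that differ by 24 name the same state.

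**The circuit.** Layer $i$ consists of $O(n)$ NOR gates, each with between $1$ and $n$ inputs in layer $i-4$. It also has one *idle* gate of value 0, which serves as the input of an otherwise empty NOR. Every layer has gates for the binary digits $X_b$, $0\le b<n$, of $\lfloor i/24\rfloor\bmod2^n$, and gates for their negations.

The wiring depends on the type $\lfloor(i\bmod24)/4\rfloor$ of the layer.

- In types 1 to 5, each of $X_b,\neg X_b$ is the NOR of the opposite literal.
- Types 3 and 4 also compute the carries $Y_b=\mathrm{NOR}(\neg X_0,\dots,\neg X_{b-1})$.
- Type 4 also computes $\neg Y_b=\mathrm{NOR}(Y_b)$.
- Type 5 also computes the four minterms of $(X_b,Y_b)$.
- Type 0 computes the new digit $X_b\oplus Y_b$ and its negation, each as a NOR of two minterms.

For each $i\in\mathbb Z$, every gate of layer $i$ thus has an intended value, and we call it a *0-gate* or a *1-gate* accordingly.

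**States and actions.** For each $i$ there are four kinds of states.

- A *block* of track cells $t_{i,1},\dots,t_{i,B}$. Its *entrance* is $e_i=t_{i,B}$, and we set $t_{i,0}=e_{i-1}$.
- A *hub* $J_i$.
- Cells $g_1,\dots,g_L$ for each gate $g$ of layer $i$. The cell $g_L$ is the *output*, and we set $g_0=e_i$.
- *Selectors* $\sigma_{i,b}$, $0\le b<n$, which we also assign to layer $i$.

Table 1 gives each state a position $\psi$ and lists the *main* transitions.

**Table 1: Main transitions**

| State | Position $\psi$ | Action | Next state | Bonus |
|---|---|---|---|---|
| $t_{i,j}$ | $iB+j$ | step | $t_{i,j-1}$ | $0$ |
| | | jump | $J_i$ w.p. $j/B$, otherwise $J_{i-1}$ | $\delta(1-j/B)$ |
| $J_i$ | $\psi(e_i)-1$ | (one action) | $\sigma_{i+18,b}$ w.p. $96\delta2^b$ for each $b$, otherwise uniform on $e_{i+5},\dots,e_{i+21}$ | $2\delta\,((i-6)\bmod24)$ |
| $g_j$ | $\psi(e_i)+j$ | pass | $g_{j-1}$ | $0$ |
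| | | fire | the output of a uniformly chosen input of $g$ w.p. $j/(2L)$, otherwise $e_{i-4}$ | $j\mu-1$ |
| $\sigma_{i,b}$ | $\psi(e_i)+L+1$ | take | the output of $\neg X_b$ in layer $i$ | $1/2$ |
| | | skip | the output of the idle gate in layer $i$ | $0$ |

Cells of idle gates can only pass. A state with one action gets two identical copies of it. A hub moves to a selector with total probability $p=96\delta(2^n-1)=O(1/M)$. With $\mathbb E_0$ denoting expectation over the main transition, the reward is

$$r(s,a)=\text{bonus}(s,a)+\frac{\psi(s)-\mathbb E_0\psi(s')}{24B}.$$

It is $O(1)$ and well defined modulo 24.

**Leaks.** We add the following small transition probabilities, and scale down the main transitions so that each row sums to one.

- Every state and action leaks $\ell_4$ to every state.
- $J_i$ leaks a further $\ell_1$ to each gate cell of layers $i$ and $i+1$, and to each selector of layers $i-4$ and $i-3$.
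- $J_i$ leaks a further $\ell_2$ to each cell of block $i-2$, and $\ell_3$ to each cell of block $i-1$.

Call this MDP $\mathcal M$.

**Lemma 1.** *The lazy version of $\mathcal M$, which stays put with probability $1/2$, has $t_{\rm mix}=O(1)$. In $\mathcal M$, every $v^\pi$ has span $O(1)$, every $d^\pi(s)$ is at least $\ell_4$, and $\rho^*\ge1/(24B)-o(1)$.*

#### 3.1.2 An invariant family of policies

At a track cell, let $x$ be the probability of stepping, $z=1-x$, and $A=Q(\cdot,\text{step})-Q(\cdot,\text{jump})$. "Surely" means with probability one under the policy. Block $i$ is *ordered* if

$$z(t_{i,j})<1\quad\Longrightarrow\quad z(t_{i,j'})\le\tfrac12z(t_{i,j})+\zeta\quad\text{for all }j'>j .$$

The *correct* action is fire in a 1-gate and pass in a 0-gate. At $\sigma_{i,b}$ it is take if $X_b=1$ and skip otherwise.

A policy is **$f$-regular** if:

- **(R1)** Blocks $f+4,\dots,f+23$ step surely, and $z\le\zeta$ on block $f+3$.
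- **(R2)** $e_{f+1}$ jumps surely, and $x\le M^{-1+1/B}$ on the rest of block $f+1$.
- **(R3)** Block $f+2$ is ordered.
- **(R4)** All cells of 0-gates in layers $f-11,\dots,f+1$ pass surely. The outputs of 1-gates in layers $f-7,\dots,f+1$ fire surely.
- **(R5)** The selectors of layers $f-7,\dots,f-3$ play the correct action surely.

So block $f$ is eroding, block $f+1$ holds the agent back, and block $f+2$ is being built.

A state *prefers* the action with the larger $Q$-value, and its *margin* is the difference between the two values. In Lemmas 2 to 4, the policy is $f$-regular and $7\le f\le2^n+7$.

**Lemma 2.** *We have $\rho=O(1/M)$, and the following hold.*

*(a) $A>0$ on blocks $f+4,\dots,f+23$, and $A(e_{f+1})<0$.*

*(b) $A(t_{f,j})=\prod_{l<j}x(t_{f,l})+O(1/M)$. If $A(s)>0$ for a cell $s$ of block $f+1$, then $A\ge A(s)$ throughout block $f$.*

*(c) $-2B\delta\le A\le-\delta/(2B)$ on block $f+2$.*

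*(d) Either $A>0$ throughout block $f+3$, or the policy is* critical. *This means that $z=O(\delta)$ on block $f$, that $A=O(\delta)$ on block $f+3$, and that $A(t_{f+3,j})\le\frac j{j'}A(t_{f+3,j'})$ for $j<j'$.*

**Lemma 3.** *Apart from idle gates, the following hold.*

*(a) The gate cells of layers $f+1,f+2$ and the selectors of layers $f-7,\dots,f-2$ prefer the correct action with margin at least $\mu/2$.*

*(b) The cells of 0-gates in layers $f-11,\dots,f$ prefer to pass.*

*(c) In a 1-gate of layers $f-7,\dots,f$, a cell $g_j$ with $j\ge2$ prefers to fire if $g_{j-1}$ fires with probability at least $1-M^{-1/2}$.*

**Lemma 4.** *The stationary distribution satisfies the following.*

*(a) $d(e_{f+2})$ and $d(e_{f+3})$ are $\Omega(1)$. Also $d=\Omega(\ell_1)$ on the gate cells of layer $f+2$ and the selectors of layer $f-2$.*

*(b) For $s'$ in block $f$ and $s\ne e_{f+1}$ in block $f+1$, we have $d(s')=\Omega(\ell_3)$ and $d(s)=\tilde O(M^{-1/\beta})\,d(s')$.*

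*(c) $d=\tilde O(\ell_4)$ on the non-output cells of 1-gates in layers $f-7,\dots,f$.*

*(d) If block $f+3$ steps surely, then $d(e_f)=\tilde O(\ell_2)$.*

#### 3.1.3 Slow convergence of policy gradient

The final instance is obtained from $\mathcal M$ by three changes.

1. Pass to the lazy version. This leaves $d$, $\rho$ and all margins unchanged.
2. Rescale the rewards affinely into $[0,1]$.
3. Replace $t_{i,j}$ by $K^j$ identical copies, entered uniformly at random. The integer $K$ depends only on $B$ and $\beta$.

Copies that start with the same policy keep the same policy under (2). They share their $Q$-values and split their stationary mass equally. After absorbing a constant into $\eta_k$, the update becomes the following rule on $\mathcal M$. At each state $s$, the probability of the preferred action increases by the **push**

$$\eta_k\,\omega(s)\,d(s)^\beta\cdot\text{margin}(s) \tag{3}$$

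and is then truncated at 1. Here $\omega(t_{i,j})=K^{-\beta j}$, and $\omega=1$ elsewhere.

Call an $f$-regular policy **$f$-fresh** if, in addition:

- $e_f$ and all of block $f+1$ jump surely, and block $f+3$ steps surely;
- in each 1-gate of a layer $i\in[f-7,f+1]$, the cells $g_j$ with $j>(B+1)\max(f-i,0)$ fire surely.

**Lemma 5.** *Let $K$ and then $n$ be sufficiently large, and let $7\le f\le2^n+7$. Suppose $\pi_{k_0}$ is $f$-fresh. Let $k_1>k_0$ be the first index at which block $f$ steps surely, with $k_1=\infty$ if there is none. For any step sizes, $\pi_k$ is $f$-regular for $k_0\le k<k_1$. If $k_1<\infty$, then $\pi_{k_1}$ is $(f+1)$-fresh.*

Each value of $f$ takes at least one iteration, and regular policies earn almost nothing. This yields Theorem 1. The proofs are in Appendices A and B.

### 3.2 Matching Upper Bounds

The following bounds use standard arguments: (a) is the policy iteration argument and (b) is that of Even-Dar et al. (2009). They show that Theorem 1 has the right exponent at $\beta=1$ and cannot extend to $\beta=0$.

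**Proposition 1.** *Under Assumption 1, with rewards in $[0,1]$, update (2) reaches an $\epsilon$-optimal policy*

*(a) in $\lceil C_{PL}\ln(2/\epsilon)\rceil$ iterations, if $\beta=1$ and $\eta_k\ge2|\mathcal S|C_{PL}/\epsilon$;*

*(b) in $O(|\mathcal A|\,t_{\rm mix}^2/\epsilon^2)$ iterations, if $\beta=0$ and the step size is a suitable constant.*

# Appendix

## A Properties of the Hard Instance

This appendix concerns $\mathcal M$, so none of its constants depends on $K$. We use the following fact several times.

**Flow bound.** If the chain leaves a set $U$ within $T=O(1)$ steps with probability $\Omega(1)$ from each state of $U$, then $d(U)$ is at most a constant times the stationary flow into $U$. Indeed, the stationary probability of making an exit within $T$ steps is at most $T$ times the outflow, and outflow equals inflow.

### A.1 Proof of Lemma 1

From a gate cell or selector, the chain reaches the track within $L+1$ steps with probability at least $1/2-o(1)$. From a hub it does so in one step with probability $1-o(1)$. The track has only $24B$ cells, so each state reaches some particular track cell within $O(1)$ steps with probability $\Omega(1)$.

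Fix a policy, and at each track cell choose an action of probability at least $1/2$. If all chosen actions are steps, they lead from every track cell to every other. Otherwise they lead from every track cell to a hub, and from there to each of 17 of the 24 entrances. Any two such sets of entrances intersect.

In both cases, any two starting states reach a common state within $T=O(1)$ steps with probability $\Omega(1)$. The lazy chain can wait there until time $T$. Any two rows of its $T$-step kernel therefore overlap by $\Omega(1)$, which gives $t_{\rm mix}=O(1)$. Its relative value function is $2v^\pi$, so $v^\pi$ has span $O(1)$.

The uniform leak gives $d^\pi(s)\ge\ell_4$. A policy that always steps earns $1/(24B)$ at every track cell, and by the flow bound it has mass $o(1)$ off the track. ∎

### A.2 Proof of Lemma 2

**Tilted values.** Treat the indices as integers, and put

$$H(s)=v(s)-\Big(\frac1{24B}-\rho\Big)\psi(s),\qquad q(s,a)=Q(s,a)-\Big(\frac1{24B}-\rho\Big)\psi(s).$$

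Then $H(s)=\sum_a\pi(a|s)q(s,a)$. Lowering the index by 24 raises $H$ by $\Lambda=1-24B\rho$. Normalize $v$ so that $H(e_{f+3})=0$. By Lemma 1, $H=O(1)$ at indices within $O(1)$ of $f$.

Write $\simeq$ for equality up to $\tilde O(\delta/M)$, which is $o(\delta)$. The leaks out of any state total $\tilde O(\delta/M)$, so

$$q(s,a)\simeq\text{bonus}(s,a)+\mathbb E_0H(s')-\rho\,\chi(s,a),\qquad\chi(s,a)=1+\mathbb E_0\psi(s')-\psi(s). \tag{4}$$

By Table 1, $\chi=0$ for step, jump, pass, take and skip, and $\chi=O(1)$ for fire. At every hub, $\chi$ equals the same number $\chi_0\ge1$. We apply (4) only along paths of bounded length.

**Hubs.** By (R1), $H\simeq0$ on blocks $f+4,\dots,f+23$, and so $H(e_{f-1})\simeq\Lambda$. Put $D=H(e_{f-1})-H(e_f)$. Then $H(e_{f+24})\simeq-D$.

Let $f-1\le i\le f+3$. The selector $\sigma_{i+18,b}$ is the same state as $\sigma_{i-6,b}$. By (R4) and (R5), it leads through a 0-gate to $e_{i+18}$, where $H\simeq0$. On the way it collects $X_b/2$, where $X_b$ is a digit of $\lfloor(i-6)/24\rfloor<2^n$. The selectors thus contribute $48\delta\lfloor(i-6)/24\rfloor$ to the hub. Adding the hub's own bonus gives

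$$H(J_i)\simeq2\delta(i-6)-\rho\chi_0-\mathbb 1\{i=f+3\}\,\frac{1-p}{17}D. \tag{5}$$

**A recursion along the barrier.** By (4), the value of jumping is $q(t_{i,j},\text{jump})\simeq F(t_{i,j})$, where

$$F(t_{i,j})=H(J_{i-1})+\delta+\frac jB\big(H(J_i)-H(J_{i-1})-\delta\big).$$

If $s'$ steps to $s$, then $A(s')\simeq H(s)-F(s')$ and $H(s)\simeq F(s)+x(s)A(s)$. Suppose both cells lie in blocks $f,f+1,f+2$. By (5), $F(s')-F(s)\simeq\delta/B$ within a block and $F(s')-F(s)\simeq\delta+\delta/B$ between blocks. Hence

$$x(s)A(s)-2\delta\ \le\ A(s')\ \le\ x(s)A(s)-\frac\delta{2B}. \tag{6}$$

**Part (c) and the average reward.** Since $x(e_{f+1})=0$, induction in (6) gives (c). It follows that

$$H(e_{f+2})\simeq H(J_{f+2})-w\qquad\text{for some }0\le w\le2B\delta .$$

By (R1), $H(e_{f+2})=H(e_{f+3})+O(\zeta)=O(\zeta)$. Now (5) gives $\rho\chi_0=2\delta(f-4)+O(\zeta)$, so $\rho=O(1/M)$. Consequently $\Lambda=1+O(1/M)$, and $F=O(\zeta)$ on blocks $f,f+1,f+2$.

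**Part (b).** We have $A(t_{f,1})=1+O(1/M)$, and (6) gives the product formula. By (6), $A(s')>0$ implies $A(s)\ge A(s')$. Iterating this proves the second claim.

We also obtain, up to errors $O(1/M)$,

$$H(e_i)=1\ \ (f-21\le i<f),\qquad H(e_f)\in[0,1],\qquad H(e_i)=0\ \ (f<i\le f+23), \tag{7}$$

with a drop of 1 when the index increases by 24.

**Part (a).** By (6) and (R2),

$$A(e_{f+1})\le O\big(M^{-(1-1/B)(B-1)}\big)-\frac\delta{2B}=O(\delta M^{-1/B})-\frac\delta{2B}<0 .$$

Let $f+4\le i\le f+23$. By (7), every entrance reached from $J_i$ has $H\le o(1)$, and $H(e_{i+21})\le-1+o(1)$. Hence $H(J_i)\le-1/17+o(1)$. Also $H(J_{f+3})\le o(1)$. On block $i$ we therefore have $F\le-1/(17B)+o(1)$, while stepping has value $o(1)$.

**Part (d).** Put $u=H(J_{f+3})-H(J_{f+2})-\delta$. By (5), $u\simeq\delta-\frac{1-p}{17}D$. Telescoping along block $f$ gives

$$D\simeq\sum_{j=1}^Bz(t_{f,j})A(t_{f,j}). \tag{8}$$

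By (6), each term is at least $-2B\delta$. Hence $u\le O(\delta)$.

We have $F(t_{f+3,j})-H(e_{f+2})\simeq\delta+w+ju/B$. Up to $\simeq$, each value of $H$ in block $f+3$ is a convex combination of $H(e_{f+2})$ and these jump values, with weight at most $B\zeta$ on the latter. Therefore

$$-A(t_{f+3,j})=\delta+w+\frac{ju}B+o(\delta+|u|). \tag{9}$$

If $u\le-4B^2\delta$, the right side is negative for every $j$.

Otherwise $|u|=O(\delta)$, so $A=O(\delta)$ on block $f+3$ and $D=O(\delta)$. Every term of (8) is then $O(\delta)$. Induction on $j$, using (b), gives $A(t_{f,j})=1-o(1)$ and $z(t_{f,j})=O(\delta)$. Finally, for $j<j'$, (9) gives

$$\frac j{j'}A(t_{f+3,j'})-A(t_{f+3,j})=\Big(1-\frac j{j'}\Big)(\delta+w)+o(\delta)>0 .\qquad∎$$

### A.3 Proof of Lemma 3

All relations in this proof hold up to errors $O(1/M)$, which are $o(\mu)$.

For a gate $g$ of layer $i$, put $V(g_j)=H(g_j)-H(e_i)$ and $\Delta_i=H(e_{i-4})-H(e_i)$. Both are periodic in $i$. Relative to $H(e_i)$, equation (4) shows that passing at $g_j$ is worth $V(g_{j-1})$ and firing is worth

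$$W(g,j)=\Delta_i-1+j\lambda_g,\qquad\lambda_g=\mu+\frac1{2L}\operatorname*{avg}_{g'\text{ input of }g}V(g'_L).$$

So $V(g_j)$ is a convex combination of $0,W(g,1),\dots,W(g,j)$. By (7), we have:

- $\Delta_i\le1$ for all $i$;
- $\Delta_i=0$ for $f-11\le i\le f-1$;
- $\Delta_{f+1}=\Delta_{f+2}=1$.

Let $\bar V$ be the maximum of 0 and all the values $V(g_j)$. Then $\bar V\le L\mu+\bar V/2$, so $\bar V\le2L\mu$. Thus $j\lambda_g\le2L\mu\le1/4$ in every gate.

By (R4), $V=0$ throughout the 0-gates of layers $f-11,\dots,f+1$. This has three consequences.

1. A 1-gate of layers $f-7,\dots,f+2$ has only 0-gates as inputs, so $\lambda_g=\mu$.
2. A 1-gate of layers $f-7,\dots,f-1$ fires surely at its output, so $V(g_L)=L\mu-1\le-7/8$.
3. A non-idle 0-gate of layers $f,f+1,f+2$ has a 1-gate among its at most $n$ inputs, so $\lambda_g\le\mu-7/(16Ln)\le-\mu$.

In layers $f+1$ and $f+2$, firing is worth $j\lambda_g$, and passing is worth something between $0$ and $(j-1)\lambda_g$. The correct action therefore wins by at least $\mu$. At a selector of layers $f-7,\dots,f-2$, take minus skip equals $1/2$ if $X_b=1$ and is at most $-3/8$ otherwise. This proves (a).

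In a 0-gate of layers $f-11,\dots,f$, passing is worth 0. Firing is worth at most $-3/4$ below layer $f$ and at most $-\mu$ in layer $f$. This proves (b).

In the setting of (c), fire minus pass equals

$$W(g,j)-W(g,j-1)+O(M^{-1/2})=\mu-o(\mu)>0.\qquad∎$$

### A.4 Proof of Lemma 4

**Lower bounds.** Since $e_{f+1}$ jumps surely, every state reaches a hub within $O(1)$ steps with probability $\Omega(1)$. In particular, the flow bound applies to any set that contains no hub.

Every hub moves to one of $e_{f+3},\dots,e_{f+23}$ with probability $\Omega(1)$. From there, with probability $1-o(1)$, the chain visits $e_{f+3}$, then $e_{f+2}$, and then $J_{f+1}$ or $J_{f+2}$, all within $O(1)$ steps. So $d(e_{f+3})$, $d(e_{f+2})$ and $d(J_{f+1})+d(J_{f+2})$ are $\Omega(1)$.

Both of these hubs leak $\ell_1$ to the gate cells and selectors named in (a), which proves (a). With $\theta=d(J_{f+2})$, their leaks also give

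$$d(s')=\Omega(\ell_3+\theta\ell_2)\qquad\text{for all }s'\text{ in block }f. \tag{10}$$

**The other hubs.** Main transitions enter $J_i$ only through jumps in blocks $i$ and $i+1$. By (R1), $d(J_i)\le\ell_4$ for $f+4\le i\le f+22$. Likewise $d(J_{f+3})\le\ell_4+\zeta$, and the term $\zeta$ is absent if block $f+3$ steps surely.

Let $U$ consist of:

- block $f$, and block $f+1$ without its entrance;
- the gate cells and selectors of all layers congruent to $f$ modulo 4, except the selectors and 0-gates of layer $f-4$.

Main transitions from gate cells and selectors preserve the index modulo 4. By (R4) and (R5), the excepted states lead only to each other and to $e_{f-4}$. The cell $e_{f+1}$ never steps. None of $J_{f-1},\dots,J_{f+2}$ has a main transition to $e_f$ or to a selector in $U$. So main transitions enter $U$ only from $J_{f+3},\dots,J_{f+22}$.

The flow bound gives $d(U)=\tilde O(\zeta+\ell_1)=\tilde O(\zeta)$. Main transitions enter $J_{f-1}$ and $J_f$ only from $U$. Hence every hub other than $J_{f+1}$ and $J_{f+2}$ has mass $\tilde O(\zeta)$. Since $\zeta\ell_1\le\ell_4$, the leaks of these hubs carry total flow $\tilde O(\ell_4)$.

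**Upper bounds.** No main transition enters block $f+1$ without its entrance from outside. The leaks into this set carry flow $\tilde O(\ell_4+\theta\ell_3)$. Since

$$\ell_4+\theta\ell_3=M^{-1/\beta}(\ell_3+\theta\ell_2),$$

the flow bound and (10) prove (b).

By (R4), no main transition enters the set of cells in (c) from outside. The hubs $J_{f+1}$ and $J_{f+2}$ send them only the uniform leak. This proves (c).

The $\ell_1$-leaks of $J_{f+1}$ and $J_{f+2}$ avoid all layers congruent to $f$ modulo 4. If block $f+3$ steps surely, the total flow into $U$ is therefore $\tilde O(\ell_2)$. This proves (d). ∎

## B Slow Convergence of Projected Policy Gradient

### B.1 Proof of Lemma 5

We argue by induction on $k$. Assume that $k<k_1$ and that $\pi_{k_0},\dots,\pi_k$ are $f$-regular, and consider the updates made from these policies. Recall that $\ell_r^\beta=\delta M^{-r}$.

A state that surely plays its preferred action does not move. By Lemmas 2(a), 3(a) and 3(b), the following therefore stay fixed, including in the final update that produces $\pi_{k_1}$:

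- blocks $f+4,\dots,f+23$ and the cell $e_{f+1}$;
- the 0-gates of layers $f-11,\dots,f$, and all gates of layer $f+1$;
- the selectors of layers $f-7,\dots,f-3$.

**Step 1: all but $B$ updates have bounded total length.** The *leading cell* is the cell $t_{f,j}$ with the least $j$ such that $x<1$. By Lemma 2(b), it and all earlier cells of the block prefer to step, with margin $1-o(1)$.

Call an update *major* if it brings the leading cell to $x=1$, and *minor* otherwise. There are at most $B$ major updates. In a minor update the push on the leading cell is not truncated, so these pushes sum to at most $B$. By Lemma 4(b), an update with step size $\eta$ pushes the leading cell by $\Omega(\eta\delta M^{-3})$. Hence

$$\sum_{\text{minor}}\eta=O(M^3/\delta). \tag{11}$$

**Step 2: the stored bits survive.** Take a 1-gate of a layer $i\in[f-7,f]$, and put $j_0=(B+1)(f-i)$. By (11) and Lemma 4(c), all minor updates together move any non-output cell by $\tilde O(1/M)$, which is less than $M^{-1/2}$.

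We claim that, when $r$ major updates have occurred, the cells $g_j$ with $j>j_0+r+1$ fire surely, and $g_{j_0+r+1}$ has moved away from firing only through minor updates. This is true at $k_0$ by freshness. While it is true, Lemma 3(c) shows that every $g_j$ with $j>j_0+r+1$ prefers to fire and so stays fixed. The claim is therefore preserved by updates of either kind.

Since $r\le B$, all cells with $j>j_0+B+1$ keep firing surely. They include the output, because $L>8(B+1)$. This preserves (R4) and gives the condition on these gates required for $(f+1)$-freshness.

**Step 3: block $f+1$ barely erodes.** Suppose a cell $s\ne e_{f+1}$ of this block is pushed towards stepping. By Lemmas 2(b) and 4(b), every cell $s'$ of block $f$ is also pushed towards stepping, and

$$\text{push}(s)=\tilde O(1/M)\cdot\text{push}(s').$$

For minor updates, take $s'$ to be the leading cell. Those pushes sum to at most $B$. For a major update other than the final one, take $s'$ to be a cell that still has $x<1$ afterwards. Its push is at most 1. Before time $k_1$ we thus have $x(s)=\tilde O(1/M)\le M^{-1+1/B}$. This preserves (R2).

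**Step 4: block $f+2$ stays ordered.** By Lemma 2(c), all its cells prefer to jump, with margins $\Theta(\delta)$.

Suppose $z(t_{f+2,j})<1$. By (R3), every cell with $j'>j$ has $z\le2/3$. Lemma 4(a) then gives $d(t_{f+2,j})=\Omega(1)$, with a constant independent of $K$. By (3), the push on cell $j'$ is at most $O(K^{-\beta})$ times the push on cell $j$. Take $K$ large enough that this ratio is at most $1/2$.

If cell $j$ has $z<1$ after the update, then it had $z<1$ before, and its push was not truncated. So the inequality $z(t_{f+2,j'})\le\frac12z(t_{f+2,j})+\zeta$ persists. This preserves (R3). It also shows that each cell of the block with $z<1$ receives a push of $\Omega(\eta\delta)$ towards jumping.

**Step 5: block $f+3$ waits for the final update.** By Lemma 2(d), this block steps surely up to and including the first critical iterate. From that iterate on, $z=O(\delta)$ throughout block $f$, and by Lemmas 2(b) and 4(b) each cell of block $f$ is pushed towards stepping by $\Omega(\eta\delta M^{-3})$.

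As long as some cell of block $f$ still has $z>0$, the step sizes used since the first critical iterate therefore sum to $O(M^3)$. Any margin in favour of jumping in block $f+3$ is $O(\delta)$. So before time $k_1$ this block has $z=O(\delta M^3)\le\zeta$. This preserves (R1) and completes the induction.

Now suppose $k_1<\infty$. Consider the final update and two cells $j<j'$ of block $f+3$.

- If cell $j'$ does not prefer to jump, it keeps $z\le\zeta$.
- If it does, the policy is critical, and cell $j$ prefers to jump with at least $1/B$ times the same margin. By Lemma 4(a) and (R1), $d(t_{f+3,j})=\Omega(1)$. For large $K$, the push on cell $j'$ is again at most half the push on cell $j$.

In both cases the required inequality holds, so block $f+3$ is ordered at time $k_1$.

**Step 6: the new block and the new layer are finished in time.** The probability $x(e_f)$ goes from 0 at time $k_0$ to 1 at time $k_1$. Before it first reaches $1/2$, no iterate is critical, so block $f+3$ steps surely. During this period, Lemma 4(d) bounds the push on $e_f$ by $\tilde O(\eta\delta M^{-2})$. Hence

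$$\sum_{k_0\le k<k_1}\eta_k\ \ge\ \frac{M^2}{\delta\,n^{O(1)}}. \tag{12}$$

By (12) and Step 4, block $f+2$ jumps surely at time $k_1$.

By Lemmas 3(a) and 4(a), every update pushes the non-idle gate cells of layer $f+2$ and the selectors of layer $f-2$ towards their correct actions by $\Omega(\eta\mu\delta/M)$. By (12), these pushes sum to more than 1. Whatever these states played at time $k_0$, they play the correct action surely at time $k_1$.

Together with the fixed states and Steps 2 and 5, this verifies every condition of $(f+1)$-freshness. ∎

### B.2 Proof of Theorem 1

Choose $B\ge6+3/\beta$ such that $(B+2)/(B-3)\le1+\alpha$, and take $K$ from Lemma 5. The final instance has two actions, $O(n)$ states and strictly positive transition probabilities.

Consider any policy of the final instance, including one that differs between copies. After one step, the chain behaves like lazy $\mathcal M$ under the policy averaged over copies, with the current copy uniformly distributed. Lemma 1 therefore gives $t_{\rm mix}=O(1)$ and

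$$C_{PL}^{\,\beta}\le\ell_4^{-\beta}=M^{B+2}\le2^{(1+\alpha)n}.$$

Let $\pi_0$ jump in blocks 7 and 8, step in all other blocks, and play the correct actions in layers $-4,\dots,8$. Choose its remaining actions arbitrarily and deterministically. This policy is 7-fresh.

By Lemma 5, every $\pi_k$ with $k\le2^n$ is $f$-regular for some $7\le f\le2^n+7$. Lemmas 1 and 2 give

$$\rho^*-\rho^{\pi_k}\ge\frac1{24B}-o(1).$$

Rescaling the rewards changes this gap by a constant factor. ∎

## C Matching Upper Bounds

We prove Proposition 1 using the performance difference identity

$$\rho^{\pi'}-\rho^\pi=\sum_sd^{\pi'}(s)\,\big\langle Q^\pi(s,\cdot),\,\pi'(\cdot|s)-\pi(\cdot|s)\big\rangle .$$

Write $G_k=\rho^*-\rho^{\pi_k}$. For $\pi=\pi_k$, let $I_k(s)$ and $I^*_k(s)$ denote the inner product above with $\pi'=\pi_{k+1}$ and $\pi'=\pi^*$, respectively.

The vector $\pi_{k+1}(\cdot|s)$ maximizes $\eta_kd^{\pi_k}(s)^\beta\langle Q^{\pi_k}(s,\cdot),y\rangle-\frac12\|y-\pi_k(\cdot|s)\|_2^2$ over the simplex. Comparing with $y=\pi_k(\cdot|s)$ and $y=\pi^*(\cdot|s)$ gives

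$$I_k(s)\ge\max\left\{0,\ I_k^*(s)-\frac1{\eta_kd^{\pi_k}(s)^\beta}\right\}.$$

In particular, $G_k$ is nonincreasing.

For (a), use $d^{\pi_{k+1}}\ge d^{\pi^*}/C_{PL}$ to get

$$G_k-G_{k+1}\ge\frac1{C_{PL}}\left(G_k-\frac{|\mathcal S|C_{PL}}{\eta_k}\right)\ge\frac{G_k-\epsilon/2}{C_{PL}} .$$

Hence $G_k\le(1-1/C_{PL})^k+\epsilon/2$.

For (b), each state runs online gradient ascent on the simplex. After subtracting a constant from its entries, each gradient has squared norm $O(|\mathcal A|t_{\rm mix}^2)$. The standard regret bound with constant step $\eta$ gives

$$\sum_{k<T}I_k^*(s)\le\frac1\eta+O\big(\eta T|\mathcal A|t_{\rm mix}^2\big).$$

Average over $s\sim d^{\pi^*}$, use the monotonicity of $G_k$, and optimize $\eta$. This gives $G_T=O\big(t_{\rm mix}\sqrt{|\mathcal A|/T}\big)$. ∎
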